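\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=28mm]{geometry}

\newcommand{\kk}{{\bf K}}
\newcommand{\ka}{{\bf A}}
\newcommand{\kr}{{\bf R}}
\newcommand{\kb}{{\bf B}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\qq}{{\mathbb Q}}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cT}{{\cal T}}
\newcommand{\vn}{{\bf n}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lip}[1]{\|#1\|_{\rm Lip}}
\newcommand{\sect}[1]{\par\bigskip\bigskip\centerline{\sc #1}\nopagebreak\medskip}
\newcommand{\subs}[1]{\par\bigskip\noindent{\it #1}\par\nopagebreak\smallskip}
\newenvironment{stat}[1]{\par\medskip\noindent{\bf #1}\ \ \itshape}{\par\medskip}
\newcommand{\bw}{\noindent{\it Proof.}\hspace{3mm}}
\newcommand{\ew}{\hspace*{\fill}$\Box$\par\medskip}

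\begin{document}

\begin{center}
{\large\bf Linear, 2--Adic, and Rational Complexity\\
of a Random Binary Sequence are Asymptotically Independent}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\bf Abstract ---
A binary sequence can be read as a power series over $\ff_2$, as a 2--adic
integer, or as a real number. Approximation by fractions then defines its
linear, 2--adic, and rational complexity, each with a discrepancy sequence
that is an isometric image of the input. We prove that for fair coin tossing
the three complexities at length $n$ are independent, up to an error that is
exponentially small in $n$. The same holds for the next $cn$ bits of the three
discrepancy sequences, for a small constant $c>0$.

It follows that the three jump complexities satisfy the central limit theorem
and the Law of the Iterated Logarithm of three independent coins. Also, the
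2--adic complexities of a random word and of its reversal are asymptotically
independent, which confirms a conjecture of Ren and Winterhof. The main step is
an effective equidistribution theorem for three lattices, over
$\ff_2((x^{-1}))$, $\qq_2$, and $\rr$, that are driven by the same bits.}

\sect{I. Introduction}

The Berlekamp--Massey algorithm predicts the next bit of a sequence from a
shortest linear feedback shift register. The algorithm of Klapper and Goresky
\cite{KG} does so from a shift register with carry. Vielhaber \cite{Vie} showed
that recording the errors of either predictor defines an isometry of
$\Omega=\{0,1\}^\infty$, called $\kk$ and $\ka$, resp. Both therefore turn coin
tossing into coin tossing, and he deduced a Law of the Iterated Logarithm for
each of the two jump complexities.

This describes each test by itself. If we run both tests on the same sequence,
does the outcome of one tell us anything about the other? The isometry property
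gives no answer. Indeed, $\kk(a)$ determines $\ka(a)$ completely, and each new
input bit has to supply the randomness for both discrepancies.

We show that near any late position the two tests nevertheless behave as if
they were run on independent inputs, and that this remains true when the real
continued fraction is added as a third test. The reason lies in the carries:
an addition produces none in $\ff_2((x^{-1}))$, sends them to later digits in
$\qq_2$, and sends them to earlier digits in $\rr$.

Throughout, $a=(a_1,a_2,\dots)\in\Omega$ consists of independent fair bits. The
symbols $\E_{s\in\Omega}$ and $\E_{|w|=n}$ denote the uniform averages over
$\Omega$ and over the words of length $n$. We use the three fields and bases
\[
(\cF_1,\varpi_1)=(\ff_2((x^{-1})),x^{-1}),\qquad
(\cF_2,\varpi_2)=(\qq_2,2),\qquad
(\cF_3,\varpi_3)=(\rr,\tfrac12),
\]
with absolute values such that $|\varpi_i|=\frac12$. A finite or infinite word
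$w$ over $\{0,\pm1\}$ has the three {\it values}
\[
[w]_i=\sum_{j\geq1}w_j\varpi_i^{\,j}\in\cF_i .
\]
We drop the index $i$ when it is clear. The notation $A\ll B$ means $A=O(B)$,
and $A\asymp B$ means $A\ll B\ll A$. The letters $c,C$ denote positive absolute
constants that may change from one occurrence to the next. We do not compute
them, and the exponents that our proof gives are very small.

The paper is organized as follows.

Section II defines the three isometries, states the Independence Theorem, and
proves the one fact about carries that we need.

Section III attaches three lattices to a word and shows that each one
equidistributes.

Section IV is the core of the paper. It shows that they equidistribute jointly.

Section V translates this back to complexity profiles.

Section VI draws the consequences for jump complexities, simultaneous
deviations, and reversed words, and ends with an open problem.

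\sect{II. Three Isometries}

\subs{A. Complexities and Discrepancies}

{\it Linear complexity.} Let $A_1,A_2,\dots$ be the partial denominators and
$P_t/Q_t$ the convergents of the continued fraction of $[a]_1$, with $Q_0=1$. A
polynomial $c_dx^d+\dots+c_0$ of degree $d$ has the code
$0^{d-1}c_d\dots c_0$. The sequence $\kk(a)$ is the concatenation of the codes
of the $A_t$, padded with zeroes if the expansion is finite. Thus the code of
$A_t$ fills the positions $2\deg Q_{t-1}+1,\dots,2\deg Q_t$. The linear
complexity $L_1(n)$ of $a_1\dots a_n$ jumps from $\deg Q_{t-1}$ to $\deg Q_t$
at the position of the leading coefficient. See \cite[Th.~6, 7]{Vie}.

{\it $2$--adic complexity.} Let
\[
L_2(n)=\log_2\min\Big\{\max(|p|,q):\ q>0\text{ odd},\
q\sum_{j\leq n}a_j2^{j-1}\equiv p \bmod 2^n\Big\}.
\]
Start with $(p,q)=(0,1)$. At step $n$ keep the current pair if it still
satisfies the congruence, and put $\ka(a)_n=0$. Otherwise replace it by a
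minimal pair, with ties broken by any fixed rule, and put $\ka(a)_n=1$. We
require $q$ to be odd as in \cite{KG,CW}. This condition is not stated in
\cite{Vie}, but the proof there that $\ka$ is an isometry uses it.

We write $\bar L(n)$ for the 2--adic complexity of the reversed word
$a_n\dots a_1$.

{\it Rational complexity.} The real analogue was proposed in \cite{VCJ}. We use
it in the form
\[
L_3(n)=\log_2\min\{q\geq1:\ 0\leq p/q-[a_1\dots a_n]_3<2^{-n}
\text{ for some }p\in\zz\},
\]
and define $\kr(a)$ from the minimal pairs in the same way as $\ka(a)$. (In
\cite{CW,RW} the name ``rational complexity'' means $2^{L_2}$ instead.)

Put $\kb_1=\kk$, $\kb_2=\ka$, $\kb_3=\kr$. All three are isometries:
$\kb_i(a)_n$ depends only on $a_1,\dots,a_n$ and changes when $a_n$ does. For
$\kk$ this is \cite[Th.~6]{Vie}. For $\ka$ and $\kr$ it holds because the
current pair survives for exactly one value of $a_n$. The {\it complexity
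deviations} are
\[
m_i(n)=2L_i(n)-n,\qquad \bar m(n)=2\bar L(n)-n .
\]

\subs{B. The Independence Theorem}

\begin{stat}{Theorem 1}
There are constants $c,C>0$ with the following property. Let $0\leq n_0\leq n$
and $\ell\geq0$, and let $E_0$ be any event determined by $a_1,\dots,a_{n_0}$.
For $i=1,2,3$ let $I_i\subset\rr$ be an interval, let $b_i\in\{0,1\}^\ell$, and
let
\[
E_i=\{m_i(n)\in I_i\ \text{ and }\ \kb_i(a)_{n+1}\dots\kb_i(a)_{n+\ell}=b_i\}.
\]
The event $E_3$ may include a further condition $\bar m(n)\in\bar I$, with
$\bar I$ an interval. Then
\[
\Big|\Pr(E_0\cap E_1\cap E_2\cap E_3)-\prod_{i=0}^3\Pr(E_i)\Big|
\leq C\,2^{\,C\ell-c(n-n_0)} .
\]
\end{stat}

The proof is completed in Section V.

\medskip
{\it History}\ \
The distribution of $L_1(n)$ is due to Gustavson \cite{Gus}, and its almost
sure behaviour to Niederreiter \cite{Nie} and Vielhaber \cite{Vie}. Chen and
Winterhof \cite{CW} prove $L_2(n)=n/2+O(\log n)$ on average and almost surely.
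Ren and Winterhof \cite{RW} compare $L_2$ with $\bar L$, and Winterhof
\cite{Win} surveys the three kinds of complexity side by side. We know of no
earlier determination of the asymptotic joint distribution of any two of them.

Reading digits as the steps of a random walk on a space of lattices is the
approach of Simmons and Weiss \cite{SW}. Effective versions for self--similar
measures in real space are due to Khalil and Luethi \cite{KL} and to B\'enard,
He, and Zhang \cite{BHZ}. Lindenstrauss, Mohammadi, and Wang \cite{LMW} prove
effective equidistribution for unipotent flows in a product of two real
factors. These theorems do not cover our walk, whose factors do not even have
the same characteristic.

From Ratner \cite{Rat} we take the idea of studying a joining through the
shearing of nearby orbits. That different kinds of shearing force disjointness
is also the principle of \cite{KLU}. Here the carries supply the difference,
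and a counting argument makes the principle effective without the projection
theorems used in \cite{BHZ,LMW}.

\subs{C. Carries}

The digitwise difference of two binary words is a word over $\{0,\pm1\}$. One
of its values is not enough to recover it, but two are.

\begin{stat}{Lemma 2}
A word $\Delta\in\{0,\pm1\}^r$ is determined by any two of the values
$[\Delta]_1,[\Delta]_2,[\Delta]_3$.
\end{stat}

\bw Let $\Delta,\Delta'$ share two values and put
$R(X)=\sum_j(\Delta_j-\Delta_j')X^j\in\zz[X]$. If $[\Delta]_1=[\Delta']_1$,
then $R/2$ has coefficients in $\{0,\pm1\}$ and vanishes at $2$ or at
$\frac12$. A nonempty signed sum of distinct powers of two is not zero, so
$R=0$.

Otherwise $R(2)=R(\frac12)=0$, and $R=(2X^2-5X+2)\sum_jr_jX^j$ with $r_j\in\zz$
by Gauss's lemma. If $R\neq0$, let $j$ be the first index at which $|r_j|$
attains its maximum $M\geq1$. The coefficient $2r_{j-1}-5r_j+2r_{j+1}$ of $R$
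has modulus at least $5M-2(M-1)-2M\geq3$, which is impossible.\ew

\sect{III. Three Spaces of Lattices}

\subs{A. The Spaces}

Let $G_i=SL_2(\cF_i)/\{\pm1\}$ and $X_i=\tilde G_i/\Gamma_i$, where
\[
\begin{array}{ll}
\tilde G_1=G_1,&\Gamma_1=SL_2(\ff_2[x]),\\
\tilde G_2=G_2\times PSL_2(\rr),\quad&\Gamma_2=SL_2(\zz[\frac12])/\{\pm1\},
\text{ embedded diagonally},\\
\tilde G_3=G_3,&\Gamma_3=\{\gamma\in SL_2(\zz):\gamma_{21}\text{ even}\}/\{\pm1\}.
\end{array}
\]
Let $o_i\in X_i$ be the identity coset and $\mu_i$ the invariant probability
measure. We call the factor $PSL_2(\rr)$ of $\tilde G_2$ {\it passive}. It
commutes with $G_2$. For even $n$ and binary words $w$ of length $n$ define
elements of $G_i$ by
\[
u(s)=\begin{pmatrix}1&s\\0&1\end{pmatrix},\qquad
d_n=\begin{pmatrix}\varpi^{-n/2}&0\\0&\varpi^{n/2}\end{pmatrix},\qquad
g_w=d_nu([w]).
\]
Then $d_nu(s)=u(\varpi^{-n}s)d_n$. Hence $g_{wv}=g_vg_w$, and
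$d_nu([ws])=u([s])g_w$ for $s\in\Omega$.

Let $\|g\|$ be the largest absolute value of an entry of $g$, and let
${\rm Ad}\,h$ be conjugation by $h$ on the $2\times2$ matrices. With the
operator norm, put
\[
\nu(h)=\log_2\big(1+\max_\pm\|{\rm Ad}\,h^{\pm1}-{\rm id}\|\big).
\]
On $\tilde G_2$ take the maximum over both components. The function $\nu$ is
symmetric and subadditive, and
\begin{equation}\label{conj}
2^{\nu(g)}\asymp\|g\|^2,\qquad
\nu(ghg^{-1})\leq4^{\nu(g)}\nu(h),\qquad
\nu(g_w)\leq|w|+O(1).
\end{equation}
Taking commutators with the matrix units shows that, for $h$ in a bounded set,
\begin{equation}\label{loc}
\nu(h)\asymp\max(|h_{12}|,|h_{21}|,|h_{11}-h_{22}|).
\end{equation}
In particular $h_{11}^2=1+O(\nu(h))$. In characteristic 2 this gives only
$h=1+O(\nu(h)^{1/2})$, which is why we do not measure distances by $\|h-1\|$.

On $X_i$ we use the metric $\dist(z,z')=\min\{\nu(h):z'=hz\}$, the {\it height}
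$H(z)=2^{\dist(z,o_i)}$, and the norm $\lip f=\sup|f|+{\rm Lip}(f)$. All
functions are real. By (\ref{conj}), $\lip{f\circ g}\leq4^{\nu(g)}\lip f$.

We use three standard facts.

\smallskip
(F1) {\it Outside a set of measure $O(T^{-2})$, every point of $X_i$ is $go_i$
with $\|g\|\leq T$. For $i=2$ we may take $g=(g_{\rm f},g_\infty)$ with
$g_{\rm f}\in SL_2(\zz_2)$. In particular $\mu_i(H>T)\ll1/T$.}

This is reduction theory (see \cite[II.1.6]{Ser} for $i=1$), together with the
density of $SL_2(\zz[\frac12])$ in $SL_2(\qq_2)$.

\smallskip
(F2) {\it For $\rho\leq1$, the ball $B(z,\rho)$ satisfies
$(\rho/H(z))^C\ll\mu_i(B(z,\rho))\ll\rho^2$.}

The upper bound follows from (\ref{loc}). For the lower bound, $B(z,\rho)$
contains a translate of $B(o_i,\rho/H(z)^2)$ by (\ref{conj}).

\smallskip
(F3) {\it There is $0<\kappa<1$ such that for $s\in\cF_i$ and
$\int f\,d\mu_i=0$,}
\[
\Big|\int f(u(s)z)f(z)\,d\mu_i(z)\Big|\ll(1+|s|)^{-\kappa}\lip f^2 .
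\]
This is the decay of matrix coefficients. The action of $G_i$ on $L^2_0(X_i)$
has a spectral gap, by \cite{BL} for $i=1$ and by the bounds of Selberg and
Gelbart--Jacquet \cite{GJ} otherwise. Hence
$|\langle gf,f\rangle|\ll\|g\|^{-c}\dim\langle Uf\rangle\,\|f\|_2^2$ for vectors
that are finite under the standard maximal compact subgroup $U$; see
\cite{CHH}, \cite[Sect.~2]{AGP}, \cite[Sect.~9]{Ven}. A Lipschitz function is
approximated within $\varepsilon\lip f$ by such a vector of dimension
$\varepsilon^{-O(1)}$, by averaging over a congruence subgroup or against a
Fej\'er kernel. This gives (F3).

\subs{B. Shearing}

To $h\in G_i$ near the identity we attach the quadratic polynomial
\[
\psi_h(s)=\big(h_{12}+(h_{22}-h_{11})s-h_{21}s^2\big)/h_{11}.
\]
Let $\|\psi_h\|$ be the largest absolute value of a coefficient, so that
$\|\psi_h\|\asymp\nu(h)$.

\begin{stat}{Lemma 3}
Let $\rho$ be small, let $h,h'\in G_i$ have $\nu(h),\nu(h')\leq\rho$, and let
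$|s|\leq1$.

$(i)$ We have $u(s)h=b\,u(\phi_h(s))$, where $\nu(d_nbd_n^{-1})\ll\rho$ for all
even $n\geq0$, and $\phi_h$ is a M\"obius map with
$\phi_h(s)=s+\psi_h(s)+O(\rho^2)$ and $\phi_h'(s)=1+O(\rho)$.

$(ii)$ $\nu(h'h^{-1})\ll\|\psi_{h'}-\psi_h\|+\rho^2$.
\end{stat}

\bw $(i)$ With $\alpha=h_{11}+sh_{21}$ take
$b=\left(\begin{smallmatrix}\alpha&0\\h_{21}&1/\alpha\end{smallmatrix}\right)$
and $\phi_h(s)=(h_{12}+sh_{22})/\alpha$. Then
$\phi_h(s)-s=\psi_h(s)h_{11}/\alpha$, $\phi'_h(s)=\alpha^{-2}$, and
$\alpha^2=1+O(\rho)$. Conjugation by $d_n$ multiplies the lower left entry of
$b$ by $\varpi^n$, and (\ref{loc}) applies.

$(ii)$ Write $h=h_{11}(1+Y)$ and $h'=h'_{11}(1+Y')$. The entries of $Y$ are
zero and, up to sign, the coefficients of $\psi_h$. Now $h'h^{-1}$ is a scalar
multiple of $1+Y'-Y+O(\rho^2)$.\ew

\subs{C. One Space at a Time}

The next proposition is of a known type. Its first step is a form of Margulis's
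thickening argument, and its second step follows Venkatesh
\cite[Sect.~3]{Ven}.

\begin{stat}{Proposition 4}
There is $0<\eta<1$ such that for each $i$, all even $n$, all $z\in X_i$, and
all bounded Lipschitz functions $f$ on $X_i$,
\[
\Big|\E_{|w|=n}f(g_wz)-\int f\,d\mu_i\Big|\ll H(z)\,2^{-\eta n}\lip f .
\]
\end{stat}

\bw {\it Infinite words.} Let $\lip\Phi\leq1$ and
$\Psi(z)=\E_{s\in\Omega}\Phi(d_nu([s])z)-\int\Phi$. The value $[s]$ is uniform
on the ball of radius $\frac12$ for $i=1,2$, and on $[0,1]$ for $i=3$. For small
$\nu(h)$, the map $\phi_h$ preserves this distribution in the first case and
changes it by $O(\nu(h))$ in total variation in the second. So Lemma 3$(i)$
gives $\lip\Psi\ll1$, uniformly in $n$. By (F3),
\[
\|\Psi\|_2^2\ll\E_{s,s'}\big(1+2^n|[s]-[s']|\big)^{-\kappa}\ll2^{-\kappa n}.
\]
If $|\Psi(z)|=t$, then $|\Psi|\geq t/2$ on $B(z,ct)$, and (F2) gives
$t^2(t/H(z))^C\ll2^{-\kappa n}$. Thus
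\begin{equation}\label{cont}
|\Psi(z)|\ll H(z)2^{-\eta_0n}\qquad\text{for some }0<\eta_0<1 .
\end{equation}

{\it Finite words.} Let $\int f=0$ and $\lip f\leq1$. For $j\leq n/3$ put
\[
W(z)=\E_{|v|=j}f\big(u(\varpi^{-2j}[v])z\big).
\]
Then $\lip W\ll2^{8j}$, and $\int|W|\leq\|W\|_2\ll2^{-\kappa j/2}$ by (F3).
Since the $u(t)$ commute, we also have $|W(u(t)z)-W(z)|\ll|t|$.

Adding $\varpi^{n-2j}[v]$ sends all but a fraction $2^{-j}$ of the values of
words of length $n$ injectively to such values. Hence
$\E_wf(g_wz)=\E_wW(g_wz)+O(2^{-j})$. Next, if $s\in\Omega$ begins with $l$
zeroes, then $W(d_nu([ws])z)=W(g_wz)+O(2^{-l})$. Applying (\ref{cont}) to $|W|$
we obtain
\begin{align*}
|\E_wf(g_wz)|&\ll2^{-j}+2^{-l}+2^l\,\E_{s\in\Omega}|W(d_nu([s])z)|\\
&\ll2^{-j}+2^{-l}+2^{l-\kappa j/2}+H(z)2^{l+8j-\eta_0n}.
\end{align*}
Take $j=\lfloor\eta_0n/10\rfloor$ and $l=\lfloor\kappa j/4\rfloor$.\ew

The function $\log_2H$ is 1--Lipschitz. Applying Proposition 4 to a cutoff of
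it and using (F1), we get
\begin{equation}\label{height}
\Pr\nolimits_{|w|=n}\big(H(g_wz)>T\big)\ll T^{-1}+H(z)2^{-\eta n}.
\end{equation}

\sect{IV. Joint Equidistribution}

For $S\subset\{1,2,3\}$ let $X_S=\prod_{i\in S}X_i$ and
$H(z)=\max_{i\in S}H(z_i)$. A word $w$ acts on all factors at once.

\begin{stat}{Theorem 5}
There is $\eta>0$ such that for all nonempty $S$, all even $n$, all $z\in X_S$,
and all bounded Lipschitz functions $f_i$ on $X_i$,
\[
\Big|\E_{|w|=n}\prod_{i\in S}f_i(g_wz_i)-\prod_{i\in S}\int f_i\,d\mu_i\Big|
\ll H(z)\,2^{-\eta n}\prod_{i\in S}\lip{f_i}.
\]
\end{stat}

We shall see that the starting points which lead to a large correlation are
sparse at every scale. A walk with a large correlation has to pass through such
points at many times. This confines it to a set that is too small to be
compatible with Proposition 4.

\subs{A. Correlations and Boxes}

We use induction on $|S|$, starting from Proposition 4. Let $|S|\geq2$, and let
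$\eta$ be valid for all proper subsets of $S$ and in Proposition 4. After
splitting off the means we may assume $\int f_i=0$ and $\lip{f_i}\leq1$. For a
measurable weight $\omega\colon\Omega\to[0,1]$ and even $n$ put
\[
M_n(z)=\E_{|w|=n}\,\E_{s\in\Omega}\ \omega(s)\prod_{i\in S}
f_i\big(d_nu([ws]_i)z_i\big).
\]
Then $|M_n|\leq1$ and
\begin{equation}\label{mart}
M_{n+n'}(z)=\E_{|w|=n'}M_n(g_wz).
\end{equation}
No constant below depends on $\omega$ or on the $f_i$.

Let $k$ be a large even integer. The {\it box} $\cB(z,\rho)\subset X_S$ of
radius $\rho$ consists of the points $h_\infty hz$, where
$h\in\prod_{i\in S}G_i$ has $\nu(h_i)\leq\rho$ for all $i$, and $h_\infty$ is a
passive element with $\nu(h_\infty)\leq2^{-k}$. We omit $h_\infty$ if
$2\notin S$. Note that the passive width does not depend on $\rho$.

\subs{B. Large Correlations are Sparse}

\begin{stat}{Lemma 6}
There are $0<\gamma<\frac13$ and an integer $D>10$ with the following property.
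Let $k$ be large, $\delta=2^{-\gamma k}$, $n\geq Dk$ even, and
$H(z)\leq2^{2k}$. Then the set
\[
\{z'\in\cB(z,2^{4k-n}):\ M_n(z')\geq\delta\}
\]
is covered by at most $2^{k/2}$ boxes of radius $2^{-n}$.
\end{stat}

\bw Choose a maximal family of points $h_\infty^{(t)}h^{(t)}z$, $t\in\cT$, of
this set for which the tuples of polynomials $\psi_{t,i}=\psi_{h^{(t)}_i}$,
$i\in S$, are $c2^{-n}$--separated. For small $c$, the boxes
$\cB(h^{(t)}z,2^{-n})$ cover the set by Lemma 3$(ii)$. We have to bound $|\cT|$.

{\it Step 1: Each point translates the tail of the input.}
Cut the infinite word in the definition of $M_n$ into a head $w$ of length $5k$,
a middle $v$ of length $n-10k$, and a tail $y\in\Omega$. The weight is a
function $\tilde\omega(y)$ of the tail. Put
\[
e_{t,i}(w)=\varpi_i^{\,5k-n}\,\psi_{t,i}([w]_i),\qquad\text{so that}\quad
|e_{t,i}(w)|\ll2^{-k}.
\]
By Lemma 3$(i)$, the element $h_i^{(t)}$ moves $[wvy]_i$ by
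$\psi_{t,i}([w]_i)+O(2^{-n-k})$. This error, the lower triangular factor, and
the passive element each change $f_i$ by $O(2^{-k})$. So for every $t\in\cT$,
\begin{equation}\label{shift}
\E_{w,v,y}\ \tilde\omega(y)\prod_{i\in S}
f_i\big(d_{5k}\,u([y]_i+e_{t,i}(w))\,g_vg_wz_i\big)\geq\delta/2 .
\end{equation}

{\it Step 2: Removing one factor.}
Let $i_0=\min S\in\{1,2\}$. The map $y\mapsto[y]_{i_0}$ identifies $\Omega$
with a compact additive group and its Haar measure, and $e_{t,i_0}(w)$ lies in
this group. So
\[
[y_t]_{i_0}=[y]_{i_0}-e_{t,i_0}(w)
\]
defines a measure preserving substitution $y\mapsto y_t$ for each $t$ and $w$.
Put $\theta_{t,i}=[y_t]_i+e_{t,i}(w)$. These numbers do not depend on $v$, and
$\theta_{t,i_0}$ does not depend on $t$.

Substitute $y_t$ for $y$ in (\ref{shift}) and average over $t$. The factor
$f_{i_0}$ is now the same for all $t$, and the Cauchy--Schwarz inequality
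removes it:
\[
\frac{\delta^2}4\leq\E_{t,t',w,y}\Big|\E_v\prod_{i\neq i_0}F_i(g_vg_wz_i)\Big|,
\qquad
F_i(\cdot)=f_i\big(d_{5k}u(\theta_{t,i})\,\cdot\big)\,
f_i\big(d_{5k}u(\theta_{t',i})\,\cdot\big).
\]
Here $\lip{F_i}\ll2^{20k}$ and $H(g_wz)\ll2^{7k}$. By induction, the average
over $v$ is $\prod_{i\neq i_0}\int F_i$ up to $O(2^{47k-\eta(n-10k)})$. We fix
$D\geq10+48/\eta$, which makes this error $O(2^{-k})$.

Let $r=\lfloor(5-3\gamma/\kappa)k\rfloor$, where $\gamma<\kappa$. If
$|\theta_{t,i}-\theta_{t',i}|>2^{-r}$, then $\int F_i=O(\delta^3)$ by (F3).
Therefore the event
\begin{equation}\label{close}
|\theta_{t,i}-\theta_{t',i}|\leq2^{-r}\qquad\text{for all }i\in S
\end{equation}
has probability at least $\delta^2/5$. We fix $t'$ so that this remains true
for random $t,w,y$.

{\it Step 3: Carries.}
Let $\Delta\in\{0,\pm1\}^r$ consist of the first $r$ entries of the digitwise
difference $y_{t'}-y_t$. Then (\ref{close}) implies
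\begin{equation}\label{delta}
\big|[\Delta]_i-\big(e_{t,i}(w)-e_{t',i}(w)\big)\big|\leq2^{1-r}
\qquad\text{for all }i\in S .
\end{equation}
For given $t,w$ this leaves $O(1)$ possibilities for each $[\Delta]_i$. Indeed,
$[\Delta]_1$ is a polynomial of degree at most $r$ in $x^{-1}$, $[\Delta]_2$ is
an integer between $-2^{r+1}$ and $2^{r+1}$, and $[\Delta]_3$ is a multiple of
$2^{-r}$. As $|S|\geq2$, Lemma 2 leaves $O(1)$ possibilities for $\Delta$.

A word $\Delta$ with $j$ nonzero entries prescribes $j$ bits of $y_{t'}$, and so
occurs with probability at most $2^{-j}$ for given $t,w$ (compare the
differential probabilities of addition in \cite{LM}). Call $\Delta$ {\it light}
if $j\leq3\gamma k$, and call $(t,w)$ light if some light $\Delta$ satisfies
(\ref{delta}). The other pairs contribute $O(\delta^3)$ to the probability of
(\ref{close}). Hence a fraction at least $\delta^2/6$ of all pairs $(t,w)$ is
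light. The number of light words is at most
\[
\sum_{j\leq3\gamma k}\binom{5k}j2^j\leq2^{\varepsilon(\gamma)k},
\qquad\text{where }\varepsilon(\gamma)\to0\text{ as }\gamma\to0 .
\]

{\it Step 4: Interpolation.}
Take three independent heads $w_1,w_2,w_3$. By Jensen's inequality, all three
pairs $(t,w_j)$ are light with probability $\gg\delta^6$. The probability that
two of the $[w_j]_i$ are closer than $\delta^7$ for some $i$ is $O(\delta^7)$.
So we can fix three heads, with $\delta^7$--separated values in every field,
such that all three pairs are light for $\gg\delta^6|\cT|$ indices $t$.

To each such $t$ attach three light words as in (\ref{delta}). They determine
the values $\psi_{t,i}([w_j]_i)$ up to $O(2^{-n}\delta^{-3/\kappa})$. By
Lagrange interpolation they determine the coefficients of $\psi_{t,i}$ up to
$O(2^{-n}\delta^{-14-3/\kappa})$. There are at most nine coefficients in all,
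and the family is $c2^{-n}$--separated. Therefore
\[
\delta^6|\cT|\ll2^{3\varepsilon(\gamma)k}\,\delta^{-9(14+3/\kappa)} .
\]
For a small fixed $\gamma$ and large $k$ this gives $|\cT|\leq2^{k/2}$.\ew

\subs{C. Proof of Theorem 5}

By (F2), the set $\{H\leq2^k\}\subset X_S$ is covered by $2^{C_0k}$ boxes of
radius $2^{-Dk}$, for some integer $C_0$. Put
\[
D'=\max(D,2C_0+2),\qquad D''=D'+(3D'+1)/\eta .
\]
We claim that for large $k$,
\begin{equation}\label{claim}
|M_N(z)|<2\delta\qquad\text{if $N\geq D''k$ is even and }H(z)\leq2^k .
\end{equation}

Suppose not. Changing the sign of one $f_i$ if necessary, we have
$M_N(z)\geq2\delta$. Put $z^{(j)}=g_{a_1\dots a_{N-jk}}z$. By (\ref{mart}), the
variables
\[
M_{jk}(z^{(j)}),\qquad j=D',D'-1,\dots,D,
\]
form a martingale that is bounded by 1 and has mean at least $2\delta$.
Stopping it when it first falls below $\delta$ shows that, with probability at
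least $\delta$, it never does. By (\ref{height}), all $z^{(j)}$ have height at
most $2^k$, except with probability $O(2^{-k})$. So the set ${\cal G}$ of
sequences $a$ with
\[
M_{jk}(z^{(j)})\geq\delta\quad\text{and}\quad H(z^{(j)})\leq2^k
\qquad(D\leq j\leq D')
\]
has probability at least $\delta/2$.

Let $Z_j=\{z^{(j)}:a\in{\cal G}\}$, and let $c_j$ be the least number of boxes
of radius $2^{-jk}$ that cover $Z_j$. Then $c_D\leq2^{C_0k}$. Moreover,
$Z_{j+1}\subset\bigcup_{|w|=k}g_w^{-1}Z_j$. By (\ref{conj}), $g_w^{-1}$ maps a
box of radius $2^{-jk}$ into a box of radius $2^{4k-(j+1)k}$, the passive width
being unchanged. If the latter box meets $Z_{j+1}$, its centre has height at
most $2^{2k}$, and Lemma 6 applies with $n=(j+1)k$. Hence
\[
c_{j+1}\leq2^k\cdot2^{k/2}\,c_j,\qquad\text{and so}\qquad
c_{D'}\leq2^{(C_0+\frac32D')k}.
\]

Now choose $i\in S\setminus\{2\}$. A box of radius $\rho=2^{-D'k}$ projects into
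a ball of radius $\rho$ in $X_i$. By (F2) and Proposition 4, applied to a bump
function, $z_i^{(D')}$ lies in a given such ball with probability
\[
\ll\rho^2+\rho^{-1}2^k2^{-\eta(N-D'k)}\ll\rho^2 .
\]
Thus $\delta/2\leq\Pr({\cal G})\ll c_{D'}\rho^2\leq2^{(C_0-D'/2)k}\leq2^{-k}$.
This is false for large $k$, and (\ref{claim}) follows.

Finally, let $\omega$ be the indicator of the sequences that begin with
$l=\lfloor\gamma k/2\rfloor$ zeroes. Then
\[
\E_{|w|=N}\prod_{i\in S}f_i(g_wz_i)=2^lM_N(z)+O(2^{-l})=O(2^{-\gamma k/2}).
\]
Take for $k$ the largest even integer not exceeding $N/D''$. This proves the
theorem, with a smaller $\eta$, if $N$ is large and $H(z)\leq2^k$. In the other
cases the asserted bound is trivial.\ew

\sect{V. From Lattices to Profiles}

We return to the notation of Theorem 1. We may assume that $n_0$ is even and
that $n-n_0$ is large. Let $N'\in\{n-1,n\}$ and $N\in\{n+\ell,n+\ell+1\}$ be
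even. We regard $E_i^+=E_i$ and its complement $E_i^-$ as sets of words of
length $N$. Fix a word $v$ of length $N-N'$ and put
\[
Y_i^\pm=\{g_wo_i:w\in E_i^\pm\}\quad(i=1,2),\qquad
Y_3^\pm=\{g_wo_3:w\in E_3^\pm,\ w\text{ ends in }v\}.
\]
Only the third pair of sets depends on $v$.

\subs{A. The Lattice Determines the End of the Profile}

\begin{stat}{Lemma 7}
For $0<\rho\leq1$, the points of $X_i$ that are within distance $\rho$ of both
$Y_i^+$ and $Y_i^-$ form a set of measure $O(2^\ell\rho^c)$.
\end{stat}

\bw Put $T=\rho^{-1/C_2}$ and $\varepsilon=T^{-C_1}$, where $C_1$ is large and
$C_2$ is large in terms of $C_1$. We may assume that $T$ is large and
$T\geq2^{\ell+2}$, since otherwise the claim is trivial with $c=1/C_2$. We show
that the measure is $O(1/T)$.

Let $\cL$ be the set of nonzero linear forms in the four entries of a matrix,
with coefficients of size at most $T^6$ in $\ff_2[x]$ (for $i=1$) or in
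$\zz\subset\rr$ (for $i=2,3$). Let $\Theta$ consist of zero and at most four
further constants, named below. Call an element $g$ as in (F1) {\it generic} if
\[
|\lambda(g)-\tau|>\varepsilon\qquad\text{for all }\lambda\in\cL,\ \tau\in\Theta.
\]
For $i=2$ the forms are evaluated at $g_\infty$.

Some entry of the matrix, say $g_{11}$, has absolute value at least $\frac12$.
In the coordinates $g_{11},g_{12},g_{21}$ the Haar measure has bounded density
there, and $g_{11}(\lambda(g)-\tau)$ is a quadratic polynomial with a
coefficient of size at least 1. The usual sublevel estimate for polynomials
(by induction on the number of variables) shows that each pair $\lambda,\tau$
excludes measure at most $T^{O(1)}\varepsilon^{1/6}$. So for large $C_1$, all
points outside a set of measure $O(1/T)$ have the form $go_i$ with $g$ generic.

Fix a generic $g$. It remains to show that all words $w$ under consideration
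with $\dist(g_wo_i,go_i)\leq\rho$ lie on the same side of $E_i$. For such a word
there is $\gamma\in\Gamma_i$ with
\[
g':=g_w\gamma=hg,\qquad h=1+O(\rho^{1/2}),
\]
after a choice of signs. For $i=2,3$ every $\lambda(g')-\tau$ is then nonzero
and has the sign of $\lambda(g)-\tau$.

\smallskip
{\it The case $i=1$.} Take $\Theta=\{0\}$. The lattice
$\Lambda_w=g'\,\ff_2[x]^2$ consists of the vectors
\[
(\xi,\zeta)=\big(x^{N/2}(Q[w]-P),\ x^{-N/2}Q\big),\qquad P,Q\in\ff_2[x].
\]
By genericity, each nonzero vector of norm at most $T$ has
$|\xi|,|\zeta|>\varepsilon$. In particular the codes of the partial
denominators of $[w]$ fill all positions up to $N$. Otherwise the last
convergent would give a vector with $\xi=0$ and $|\zeta|<1$.

Two consecutive convergents give a basis $(\xi,\zeta),(\xi',\zeta')$ with
$0<|\zeta|<|\zeta'|$ and $|\xi'|<|\xi|$. Conversely, such a basis has
$|\xi\zeta'|=1$, and hence $|\xi\zeta|,|\xi'\zeta'|<1$. By Legendre's criterion
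both vectors come from convergents, and these are consecutive because
$|\xi|=1/|\zeta'|$. The corresponding partial denominator is the polynomial
part of $\zeta'/\zeta$. Its code fills the positions from $N+2\log_2|\zeta|+1$
to $N+2\log_2|\zeta'|$.

If this code meets $[n,N]$, then $|\zeta|<1$ and $|\xi|\leq T$. So
$|\xi|,|\zeta|,|\zeta'|$ all lie between $\varepsilon$ and $1/\varepsilon$. The
lattice of any other word under consideration is obtained from $\Lambda_w$ by a
matrix $1+O(\varepsilon^5)$. This matrix preserves these three absolute values
and the inequality $|\xi'|<|\xi|$, and it changes $\zeta'/\zeta$ by
$O(\varepsilon)$. Both words therefore have the same codes at the same places
throughout $[n,N]$. So they have the same $L_1(n)$ and the same discrepancies
there.

\smallskip
{\it The case $i=3$.} The vectors $g'\vn$, $\vn\in\zz^2$, are the vectors
\[
(\xi,\zeta)=\big(2^{N/2}(q[w]-p),\ 2^{-N/2}q\big),\qquad p,q\in\zz,
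\]
and $q\equiv\vn_2\bmod2$ by the choice of $\Gamma_3$. For $n\leq j\leq N$, the
integer $\beta_j=2^N([w]-[w_1\dots w_j])$ lies in $[0,2^{N-j})$ and depends only
on $v$. The definitions become
\begin{align*}
2^{L_3(j)-N/2}&=\min\{\zeta:\ 0\leq\beta_j\zeta-\xi<2^{N-j}\zeta\},\\
2^{\bar L(n)+N/2-n}&=\min\{\max(|\xi-\beta_n\zeta|,\,2^{N-n}|\zeta|):\
\vn_2\text{ odd}\}.
\end{align*}
For the second line, note that the reversed word represents the integer
$2^n[w_1\dots w_n]_3$.

Each cone in the first line contains $\{0\leq-\xi<\zeta\}$, and the lattice has
covering radius $O(T)$. In the second line we may try $\vn=(0,1)$. So all
minimizing vectors have $\zeta=O(T)$ and $\xi=O(T^2)$, whence
$\|\vn\|\leq T^4$.

Let $\Theta$ contain the values of the two minima (with $j=n$) that correspond
to the finite endpoints of $I_3$ and $\bar I$. For $\|\vn\|\leq T^4$,
membership in a cone, comparison of two vectors, and comparison with an endpoint
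are all decided by signs of numbers $\lambda(g')-\tau$. So the minimizer $\vn$
in the first line is unique and independent of $w$ for each $j$. The truth of
$m_3(n)\in I_3$ and of $\bar m(n)\in\bar I$ is also independent of $w$. Finally,
the discrepancy at $j>n$ is 1 exactly if the minimizer changes at $j$.

\smallskip
{\it The case $i=2$.} For $\vn\in\zz^2\setminus2\zz^2$ write
\[
g'_\infty\vn=(-2p,q),\qquad
g'_{\rm f}\vn=(\xi,\zeta)=\big(2^{-N/2}(q[w]-2p),\ 2^{N/2}q\big),
\]
where $p,q\in\zz[\frac12]$. Scaling $(p,q)$ by a power of two to make $q$ an odd
integer, we find
\[
2^{L_2(j)-N/2}=\min\{|\zeta|_2\max(|p|,|q|):\ |\xi|_2\leq2^{N-j-1}|\zeta|_2\},
\]
with ordinary absolute values on $p$ and $q$.

Since $g_{\rm f}'\in SL_2(\zz_2)$, we have $\max(|\xi|_2,|\zeta|_2)=1$. For
$n\leq j\leq N$, admissible vectors thus have $|\zeta|_2\geq2^{-\ell}$. Whether
$\vn$ is admissible, and then the value of $|\zeta|_2$, depend only on
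$g'_{\rm f}$ modulo $2^{\ell+1}$, which is independent of $w$. Some
$\vn\in\{0,1\}^2$ has $\xi$ even and $\zeta$ odd, and it is admissible for all
$j$. So the minimum is $O(T)$, and minimizers have $\|\vn\|\leq T^4$.

After multiplication by $2^{\ell+1}$, each competing quantity is the larger of
the absolute values of two forms from $\cL$. Vectors that differ by more than a
sign give forms that differ by more than a sign. Let $\Theta$ contain the
rescaled values that correspond to the finite endpoints of $I_2$. As before,
the minimizers $\pm\vn$ are unique and independent of $w$, and membership in
$E_2$ is independent of $w$.\ew

\subs{B. Proof of Theorem 1}

Let $\eta<1$ be as in Theorem 5, and put $\rho=2^{-\eta(n-n_0)/12}$. We write
${\cal E}$ for any term of size $O(2^{C\ell-c(n-n_0)})$. Define
\[
f_i^\pm(z)=\max\big(0,1-\dist(z,Y_i^\pm)/\rho\big),\qquad
p_i^\pm=\int f_i^\pm\,d\mu_i ,
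\]
with $f_i^\pm=0$ if the set is empty. By Lemma 7,
$p_i^++p_i^-\leq1+{\cal E}$.

Write $a_1\dots a_N=w_0wv$ with $|w_0|=n_0$, and let $o=(o_1,o_2,o_3)$. We
always have $H(g_{w_0}o)\ll2^{n_0}$, so (\ref{height}) gives
$\Pr(H(g_{w_0}o)>T)\ll T^{-\eta}$ for all $T\geq1$. Thus
$H(g_{w_0}o)\leq2^{\eta(n-n_0)/2}$ except with probability ${\cal E}$.

Fix such a $w_0$, and fix $v$. Apply Theorem 5 at the point $g_{w_0}o$ to the
functions $f_i^\pm\circ g_v$, whose norms are $O(4^\ell/\rho)$. For each of the
eight sign patterns $\sigma$ we get
\[
\Pr\big(E_1^{\sigma_1}\cap E_2^{\sigma_2}\cap E_3^{\sigma_3}\ \big|\ w_0,v\big)
\leq p_1^{\sigma_1}p_2^{\sigma_2}p_3^{\sigma_3}+{\cal E}.
\]
The left sides sum to 1 and the right sides to at most $1+{\cal E}$. So all
eight inequalities are equalities up to ${\cal E}$.

Now average over $w_0\in E_0$ and over $v$. Only $p_3^\pm$ depends on $v$, and
we replace it by its mean. Then
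\[
\Pr\big(E_0\cap E_1^{\sigma_1}\cap E_2^{\sigma_2}\cap E_3^{\sigma_3}\big)
=\Pr(E_0)\,p_1^{\sigma_1}p_2^{\sigma_2}p_3^{\sigma_3}+{\cal E},
\]
where the $p_i^\pm$ do not depend on $E_0$. Taking $E_0=\Omega$ and summing over
all signs gives $\prod_i(p_i^++p_i^-)=1+{\cal E}$, so each factor is
$1+{\cal E}$. Summing over two of the signs then gives
$p_i^+=\Pr(E_i)+{\cal E}$.\ew

\sect{VI. Consequences for the Three Profiles}

\subs{A. Discrepancies and Deviations}

\begin{stat}{Corollary 8}
There is $c>0$ such that for $\ell\leq cn$ the $3\ell$ bits
$\kk(a)_j,\ka(a)_j,\kr(a)_j$, $n<j\leq n+\ell$, are within $O(2^{-cn})$ of the
uniform distribution in total variation.
\end{stat}

\bw Each of the three blocks is uniform, since $\kb_i$ is an isometry. Sum
Theorem 1, with $n_0=0$, over the $2^{3\ell}$ triples $(b_1,b_2,b_3)$.\ew

The range of $\ell$ is best possible up to the value of $c$, because these
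$3\ell$ bits are functions of only $n+\ell$ input bits.

The lower tails of the single complexities are known:
\begin{equation}\label{tails}
\begin{array}{ll}
\Pr(2^{L_1(n)}\leq W)\asymp2^{-n}W^2,&1\leq W\leq2^{n/2},\\[1mm]
\Pr(2^{L_2(n)}\leq W)=2^{-n}\big(\frac8{\pi^2}W^2+O(W\log W)\big),\quad
&2\leq W\leq2^{(n-1)/2},\\[1mm]
\Pr(2^{L_3(n)}\leq W)=2^{-n}\big(\frac3{\pi^2}W^2+O(W\log W)\big),
&2\leq W\leq2^{n/2}.
\end{array}
\end{equation}
The first line follows from \cite{Gus} and the second is \cite[Lemma 1]{CW}.
The third counts the Farey fractions of order $W$, which lie in distinct dyadic
intervals of length $2^{-n}$.

\medskip
{\it Example}\ \ For even $n>0$ we have $\Pr(L_1(n)=n/2)=\frac12$. So, as
$n\to\infty$ through even values,
\[
\Pr\Big(L_1(n)=\frac n2,\ L_2(n)\leq\frac n2-1,\ L_3(n)\leq\frac n2\Big)
\longrightarrow\frac12\cdot\frac2{\pi^2}\cdot\frac3{\pi^2}=\frac3{\pi^4}.
\]

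Each profile alone reaches the deviation $-\log_2n$ infinitely often. At one
and the same position, the three profiles have to share this amount.

\begin{stat}{Theorem 9}
Let $\theta_1,\theta_2,\theta_3\geq0$. Almost surely, the inequalities
\[
m_i(n)\leq-\theta_i\log_2n,\qquad i=1,2,3,
\]
hold simultaneously for infinitely many $n$ if
$\theta_1+\theta_2+\theta_3\leq1$, and for only finitely many $n$ otherwise.
\end{stat}

\bw Let $F_n$ be this event and $\theta=\theta_1+\theta_2+\theta_3$. Theorem 1
and (\ref{tails}) give $\Pr(F_n)\asymp n^{-\theta}$ for large $n$. For
$\theta>1$ apply the Borel--Cantelli lemma.

For $\theta\leq1$ put $n_j=\lceil Cj\log j\rceil$ with $C$ large. Then
$\sum_j\Pr(F_{n_j})=\infty$. By Theorem 1, with $E_0=F_{n_{j'}}$ and with
$E_0=\Omega$, the covariance of $F_{n_{j'}}$ and $F_{n_j}$ is $O(j^{-3})$ for
$j'<j$. The number of events that occur among the first $j$ therefore has
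variance at most its mean plus $O(1)$. By Chebyshev's inequality it is almost
surely unbounded.\ew

\subs{B. The Joint Law of the Iterated Logarithm}

Let $J_1(n)$ be the number of jumps of the linear complexity profile up to $n$.
Let $J_2(n)=\sum_{j\leq n}\ka(a)_j$ be the 2--adic jump complexity of
\cite{Vie}, and let $J_3(n)=\sum_{j\leq n}\kr(a)_j$. Put
\[
V(n)=\big(\sqrt8\,(J_1(n)-n/4),\ \ 2J_2(n)-n,\ \ 2J_3(n)-n\big).
\]

\begin{stat}{Theorem 10}
$(i)$ $V(n)/\sqrt n$ converges in distribution to the standard normal law on
$\rr^3$.

$(ii)$ Almost surely, the set of limit points of $V(n)/\sqrt{2n\log\log n}$ is
the closed Euclidean unit ball of $\rr^3$.
\end{stat}

The first two coordinate projections of $(ii)$ give Theorem 25 (for $\ff_2$)
and Corollary 34 of \cite{Vie}.

\medskip
\bw Let $\epsilon_{i,j}=2\kb_i(a)_j-1$, and let $\chi_j$ be the indicator of
$m_1(j-1)\leq0$. The linear complexity jumps at $j$ exactly if
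$\chi_j=\kk(a)_j=1$. By \cite[Th.~8]{Vie}, $|m_1|$ grows by one at step $j$ if
$\chi_j=1$, and falls by one otherwise. So
$\sum_{j\leq n}\chi_j=(n+|m_1(n)|)/2$. Since $m_1(n)=O(\log n)$ almost surely
\cite{Nie}, we have almost surely
\[
V(n)=\sum_{j\leq n}U_j+O(\log n),\qquad
U_j=(\sqrt2\,\chi_j\epsilon_{1,j},\ \epsilon_{2,j},\ \epsilon_{3,j}).
\]
Changing $a_j$ turns $U_j$ into $-U_j$. Thus the $U_j$ are bounded martingale
differences, with conditional covariance matrices $U_jU_j^{\top}$.

The diagonal entries of $\frac1n\sum_{j\leq n}U_jU_j^\top$ tend to 1. Let $W_j$
be a fixed off--diagonal entry of $U_jU_j^\top$. It contains a factor
$\epsilon_{2,j}$ or $\epsilon_{3,j}$, which has mean zero. Theorem 1, with
$n=j-1$, $\ell=1$, and $n_0=j'$, therefore gives
$|\E\,W_{j'}W_j|\ll2^{-c(j-j')}$ for $j'<j$. Hence
$\E(\sum_{j\leq n}W_j)^2\ll n$. By the Borel--Cantelli lemma along the squares,
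and since the $W_j$ are bounded, $\frac1n\sum_{j\leq n}W_j\to0$ almost surely.

For each unit vector $e$, the martingale $\sum_{j\leq n}\langle e,U_j\rangle$
thus has bounded increments and, almost surely, total conditional variance
$(1+o(1))n$. Such a martingale satisfies the central limit theorem
\cite[Cor.~3.1]{HH}, which proves $(i)$. By Stout's theorem \cite{Sto}, its
quotient by $\sqrt{2n\log\log n}$ has upper limit 1 almost surely.

For $(ii)$, add an independent fair sign to $U_j$ as a fourth coordinate, and
apply Stout's theorem to a countable dense set of unit vectors in $\rr^4$. The
limit points then lie in the unit ball of $\rr^4$ and include its boundary
sphere. This sphere projects onto the unit ball of $\rr^3$.\ew

\subs{C. A Word and its Reversal}

The {\it symmetric} 2--adic complexity is
$L^{\rm sym}(n)=\min(L_2(n),\bar L(n))$. Ren and Winterhof \cite[Prop.~2]{RW}
prove $\E\,2^{L_2(n)}-\E\,2^{L^{\rm sym}(n)}\geq3n/8+O(1)$. From their
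numerical data they suggest the conjecture that this difference is at least of
order $2^{n/2}$.

\begin{stat}{Theorem 11}
$(i)$ Uniformly in $t$, we have
$\Pr(L^{\rm sym}(n)>t)=\Pr(L_2(n)>t)^2+O(2^{-cn})$.

$(ii)$ For large $n$, we have
$\E\,2^{L_2(n)}-\E\,2^{L^{\rm sym}(n)}\asymp2^{n/2}$.
\end{stat}

\bw $L_2(n)$ and $\bar L(n)$ have the same distribution, so $(i)$ follows from
Theorem 1. By Theorem 1 and (\ref{tails}), the probability that both
$L_2(n)>n/2-1$ and $\bar L(n)\leq n/2-2$ has a positive limit. This gives the
lower bound in $(ii)$.

For the upper bound, consider the lattice of all $(p,q)\in\zz^2$ that satisfy
the congruence in the definition of $L_2(n)$, and let $\lambda$ be the least
maximum norm of a nonzero vector. The determinant is $2^n$, and one vector of a
reduced basis has odd $q$. Hence $\lambda\leq2^{L_2(n)}\ll2^n/\lambda$.

A nonzero vector of norm at most $W<2^n$ has $q\neq0$. If $2^j$ is the exact
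power of two in $q$, the vector belongs to at most $2^j$ words, and to none
unless $2^j$ divides $p$. So
$\Pr(\lambda\leq W)\ll2^{-n}\sum_j2^j(W/2^j)^2\ll2^{-n}W^2$. It follows that
$\Pr(|m_2(n)|>t)\ll2^{-t}$ for $t\geq0$, and therefore
$\E\,2^{L_2(n)}\ll2^{n/2}$.\ew

{\it Remark}\ \ The last tail bound is elementary. It also gives
$\E\,L_2(n)=n/2+O(1)$, which is left open in \cite{CW}.

\medskip
{\it Open Problem}\ \ Theorem 1 conditions on a stretch of the linear
complexity profile near $n$, and on the distant past. The whole profile up to
$n$ still leaves about $n/2$ bits of $\kk(a)$ free. Is $L_2(n)$ asymptotically
independent of the whole profile? Does it keep its distribution on the
sequences with a perfect profile?

\sect{VII. Conclusion}

The isometries $\kk$, $\ka$, and $\kr$ each turn a fair coin into a fair coin.
We have proved that on a window of length $cn$ after position $n$ they produce
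three coins that are independent up to an exponentially small error, and that
the three complexities at $n$ are independent in the same sense. For a random
binary sequence, the error probabilities of tests on linear, 2--adic, and
rational complexity at a common length therefore multiply in the limit, and the
three jump complexities obey a joint Law of the Iterated Logarithm.

\end{document}
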